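# A Tight 2-Approximation for Hamming Label Extension on Trees over a Fixed Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *label extension problem*, some nodes of an $n$-node tree carry strings of length $k$. The remaining nodes must be given strings so that the largest Hamming distance across an edge is as small as possible. Rabani, Schulman and Swamy gave a 16-approximation algorithm.

We determine the best ratio achievable in polynomial time for every fixed alphabet of size at least two, assuming $P\ne NP$. It is 2. Our deterministic algorithm runs in time $\mathrm{poly}(k)\cdot n^{O(\log q)}$ for alphabets of size $q$. Any smaller ratio is *NP*-hard already for binary strings on a subdivided star.

For unrestricted alphabets we give a polynomial-time 3-approximation algorithm. We also give, for each fixed $\varepsilon>0$, a quasi-polynomial-time algorithm whose solution costs at most $\lceil(1+\varepsilon)OPT\rceil$.

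## 1 Introduction

**Problem definition and motivation.** We are given a tree in which some nodes, the *terminals*, are labeled with the values of $k$ attributes. We must label the other nodes, and we pay the largest number of attributes that change along one edge. The problem models the reconstruction of ancestral sequences in a phylogeny [10] and the naming of clusters in a taxonomy [8].

On a subdivided star with labeled leaves, the ratio 2 is easy to obtain: copy the label of the nearest leaf to the center, and interpolate along each leg. The ratio cannot be improved even there (Section 5). On a general tree this rule fails, because adjacent nodes can have very different nearest leaves. The algorithm of [8] overcomes this at the price of a ratio of 16. We ask whether any such price has to be paid. Is label extension harder to approximate on an arbitrary tree than on a subdivided star?

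**Our results.** For a fixed alphabet it is not. In Section 4 we give a deterministic 2-approximation algorithm with running time $\mathrm{poly}(k)\cdot n^{O(\log q)}$, where $q$ bounds the number of values of an attribute. The constant in the exponent is enormous, and we have not tried to reduce it.

The algorithm writes down a list of labels and optimizes over it by dynamic programming. The work lies in showing that the list is rich enough. Think of an optimal solution as a label that travels down the tree at speed $OPT$. A pursuer with twice that speed can lag behind by $OPT$ times the distance to the nearest terminal and still be correct at every terminal. Near the terminals, we show that the pursuer needs to know only $O(\log n)$ attributes of the optimum at a time, and that these can be located from disagreements among terminals. Far from the terminals, it can follow a rounded LP solution instead.

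The difficulty is to pass between these two regimes, since the factor 2 leaves no speed to spare. For this we construct a *shadow* of the optimum. It has a short description, obeys the lag bound exactly, and moves almost as slowly as the optimum itself.

Section 6 treats unrestricted alphabets. A greedy rounding of the LP gives a polynomial-time 3-approximation. In quasi-polynomial time, cost $\lceil(1+\varepsilon)OPT\rceil$ is attainable for every fixed $\varepsilon>0$. All our results concern Hamming distance. We do not improve the guarantee of [8] for other label metrics, such as edit distance.

**Related work.** Ravi and Kececioglu [10] introduced the problem as *bottleneck tree alignment* and obtained the ratio $O(\log n)$ on trees without nodes of degree two. Rabani, Schulman and Swamy [8] obtained 16 on all trees by discretizing a Lipschitz extension theorem of Matoušek [7]. To our knowledge this was the best ratio known, even for binary strings. Chen and Tang [2] studied hardness and exactly solvable variants. The version that minimizes the sum of the edge costs has an approximation scheme even for edit distance [11].

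On a star, label extension is the closest string problem, which is *NP*-hard [3]. We borrow two ideas from its literature. The approximation scheme of Li, Ma and Wang [5] enumerates values on the positions where a few input strings disagree, and uses LP rounding when there are many such positions. The parameterized algorithms of [4, 6] repeatedly correct a candidate toward an input string. Our hierarchy of greedy covers in Lemma 4.2 is modeled on strong regularity arguments [1], and Lemma 4.4 is a randomized form of the logarithmic cutoff familiar from analysis.

## 2 Problem definition and preliminaries

**The Label Extension Problem.** The input is a tree $T=(V,E)$ with $n\ge2$ nodes, a nonempty set $X\subseteq V$ of terminals, and a map $\varphi:X\to L$, where $L=\Sigma_1\times\dots\times\Sigma_k$. Let $q\ge 2$ be an upper bound on every $|\Sigma_i|$. For labels $y,y'$, let $\Delta(y,y')$ be the set of attributes on which they differ, and let $d(y,y')=|\Delta(y,y')|$. An *extension* is a map $y:V\to L$ that agrees with $\varphi$ on $X$. Its cost is $\max_{(u,v)\in E}d(y(u),y(v))$.

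Throughout, $w$ is a fixed optimal extension and $z=OPT$ is its cost. Both appear only in the analysis. We root $T$ at a terminal $r$ and write $d_T$ for distance in $T$. A node counts as its own ancestor and descendant.

For each node $v$, fix a nearest terminal. Let $h(v)$ be its distance from $v$ and $a(v)$ its label. Then
$$|h(u)-h(v)|\le d_T(u,v),\qquad d(a(v),w(v))\le z\,h(v).\tag{1}$$
A label $y$ is *safe at $v$* if $d(y,w(v))\le z\,h(v)$. The only label that is safe at a terminal is its prescribed label.

LEMMA 2.1. *Given a list $\mathcal L\subseteq L$ containing the terminal labels, a cheapest extension with labels in $\mathcal L$ can be found in time $O(nk|\mathcal L|^2)$.*

*Proof.* Let $c(v,y)$ be the least cost of the subtree of $v$ when $v$ is labeled $y$. It is infinite if $v\in X$ and $y\ne\varphi(v)$. Otherwise it is the maximum, over the children $u$ of $v$, of $\min_{y'\in\mathcal L}\max\{d(y,y'),c(u,y')\}$, and it is 0 if $v$ has no children. ∎

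We use the following Chernoff bound. If $Z$ is a sum of independent 0-1 variables, $\mathbf E Z\le\mu$, and $0<\delta\le1$, then
$$\Pr[Z>(1+\delta)\mu]\le \mathbf E\big[(1+\delta)^{Z-(1+\delta)\mu}\big]\le e^{-\delta^2\mu/3}.\tag{2}$$

## 3 The LP relaxation

The assignment LP of [8] gives each node $v$ and attribute $i$ a probability distribution $(x_v^{i,\sigma})_{\sigma\in\Sigma_i}$. At a terminal, this distribution must be concentrated on $\varphi_i(v)$. The objective is
$$\min\ \max_{(u,v)\in E}\ \sum_{i=1}^k t^i_{uv},\qquad\text{where } t^i_{uv}=\tfrac12\sum_{\sigma\in\Sigma_i}|x_u^{i,\sigma}-x_v^{i,\sigma}|.$$
Let $x$ be an optimal solution and $z^*\le z$ its value. Randomized rounding loses little over long distances.

LEMMA 3.1. *For every fixed rational $\delta\in(0,1]$, one can compute in deterministic polynomial time an extension $g$ such that, for all $u,v\in V$,*
$$d(g(u),g(v))\le(1+\delta)\max\{z^*d_T(u,v),\,12\delta^{-2}\ln n\}.$$

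*Proof.* For each attribute $i$ and edge $(u,v)$, couple the distributions at $u$ and $v$ so that the two values differ with probability $t^i_{uv}$. Generate the values $g_i(v)$ from the root downward using these couplings, independently for different attributes. Each $g_i(v)$ has the distribution prescribed by $x$, so $g$ is an extension.

For any $u,v$, the distance $d(g(u),g(v))$ is a sum of independent indicators with mean at most $z^*d_T(u,v)$. By (2), the stated bound fails for this pair with probability at most $n^{-4}$.

To derandomize, apply the method of conditional expectations [9] to the sum, over all pairs, of the exponential expressions in (2). Its expectation is less than 1. When the values $g_i(v)$ are fixed one at a time, each conditional expectation factors over the attributes. Each factor concerns two nodes of a Markov chain on a tree, so it is computable in polynomial time. ∎

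## 4 A 2-approximation algorithm

**The Algorithm.** Define the absolute constants
$$A=\lceil e^{35}\rceil,\qquad J=400A^3,\qquad M=2(4J)^{J+1},$$
and let $S=\lceil4\cdot10^5A^3\ln n\rceil$.

1. Compute the extension $g$ of Lemma 3.1 with $\delta=1/4$. Every label $a(v)$ occurs among the labels of $g$.
2. List the *basic sets*. A set of at most $S$ attributes is basic if it has one of two forms:
   - $\Delta(g(u),g(v))$ for two nodes $u,v$; or
   - $\bigcup_{u\in Q}\Delta(a(u),a(s))$, where $Q$ is a subset of the nodes of a downward path that starts at $s$ and has at most $S$ edges.
3. List the *simple labels*. A label is simple if it agrees with some $g(u)$ outside a union of at most $2M+2$ basic sets.
4. Use Lemma 2.1 to return a cheapest extension whose labels are all simple.

THEOREM 4.1. *For label extension under Hamming distance with alphabets of size at most $q$, the above algorithm returns an extension of cost at most $2\cdot OPT$ in time $\mathrm{poly}(k)\cdot n^{O(\log q)}$.*

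We must exhibit an extension of cost at most $2z$ that uses only simple labels. If $z=0$, a constant labeling will do. If $z\ge200\ln n$, then $g$ will do. So assume $1\le z<200\ln n$, and put
$$\ell=8\lceil 25\ln n/z\rceil,\qquad \Lambda=z\ell,\qquad H=10A^2\ell,\qquad D=5AH=J\ell/8.$$
Then $200\ln n\le\Lambda\le1800\ln n$ and $D\le4zD\le S$. By Lemma 3.1,
$$d(g(u),g(v))\le\tfrac54\,z\max\{d_T(u,v),\ell\}.\tag{3}$$
The proof uses three lemmas. The first constructs the shadows.

LEMMA 4.2. *Let $h(s)\le H$, and let $V_s$ be the set of descendants of $s$ within distance $D$. There are sets $K(v)$, $v\in V_s$, that increase along downward paths and are each a union of at most $M$ basic sets, with the following property. Let $f(v)$ equal $w(v)$ on $K(v)$ and $a(s)$ elsewhere. Then*

*(a) $f(v)$ is safe at $v$;*

*(b) on every downward path of $t$ edges in $V_s$, the edge costs of $f$ sum to at most $zt+\Lambda/4$.*

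We call $f$ the *shadow from $s$*.

*Proof.* Let $\Gamma(v)=\Delta(w(v),a(s))$. Along any downward path from $s$ in $V_s$, the union of these sets has at most $zh(s)+zD\le2zD$ elements.

We first build sets $R(v)$ satisfying
$$|\Gamma(v)\setminus R(v)|\le z\,h(v).\tag{4}$$
Let $R(s)=\emptyset$, which satisfies (4) by (1). Let $v$ be a child of $u$, and put $B=\Gamma(v)\setminus R(u)$. If $|B|\le zh(v)$, set $R(v)=R(u)$. Otherwise set
$$R(v)=R(u)\cup\Delta(a(v),a(s)),$$
and let $N=R(v)\setminus R(u)$.

In the second case, $a_i(v)=a_i(s)\ne w_i(v)$ for $i\in B\setminus N$, and $w_i(v)=a_i(s)\ne a_i(v)$ for $i\in N\setminus B$. Hence
$$|B\setminus N|+|N\setminus B|\le d(a(v),w(v))\le z\,h(v)<|B|.$$
This proves (4). It also gives $|N\setminus B|<|N\cap B|$, so more than half of the newly added attributes lie in $\Gamma(v)$. The sets $N$ along a path are disjoint, and therefore $|R(v)|\le4zD$. Thus every $R(v)$ is basic.

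The sets $R(v)$ alone give (a), but they may grow abruptly, which would violate (b). We therefore add attributes in advance. For $0\le j\le J$, call a node of $V_s$ at distance $j\ell/8$ from $s$ a *stage-$j$ node*, and let $m_j=(4J)^{J+1-j}$.

At a stage-$j$ node $c$, choose $m_j$ sets from $\{R(u):u\in V_s\}$, allowing repetition. Each time, take a set that covers the most still uncovered elements of $\Gamma(c)$. Let $G(c)$ be the union of the chosen sets. Their gains sum to at most $2zD$, and no further set would gain more than any of them did. Hence
$$|R(u)\cap(\Gamma(c)\setminus G(c))|\le2zD/m_j\qquad\text{for all }u\in V_s.\tag{5}$$

Let $K(v)$ be the union of $R(v)$ and the sets $G(c)$ over all stage nodes $c$ that are ancestors of $v$. These sets increase downward, and each is a union of at most $1+\sum_jm_j\le M$ basic sets. Since $\Delta(f(v),w(v))=\Gamma(v)\setminus K(v)$, part (a) follows from (4).

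For (b), consider a downward path of $t$ edges from $u$ to $v$. The value $f_i$ is constant until $i$ enters $K$. It may change on the edge where $i$ enters, and afterwards it changes exactly when $w_i$ does. If it changes on entry and $i\notin\Gamma(u)$, then $w_i$ changed on that edge or on an earlier edge of the path, and we charge the entry to that change. The edge costs of $f$ therefore sum to at most
$$zt+|\Gamma(u)\cap(K(v)\setminus K(u))|.$$

Let $c$ be the lowest stage node that is an ancestor of $u$, and let $j$ be its stage. Then $|\Gamma(u)\setminus\Gamma(c)|\le\Lambda/8$. The set $K(v)\setminus K(u)$ is disjoint from $G(c)$. It is covered by $R(v)$ and the sets chosen at later stages on the path, and these number at most
$$1+\sum_{j'>j}m_{j'}\le \frac{m_j}{2J}.$$
By (5), it contains at most $zD/J=\Lambda/8$ elements of $\Gamma(c)$. This proves (b). ∎

We shall build our extension $y$ from the root downward. To *step toward* a label $b$ at a node $v$, we copy the label of the parent of $v$ and correct $2z$ of its disagreements with $b$, or all of them if there are fewer.

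To *pursue* a shadow $f$, we step toward $f(v)$ at each node $v$, correcting first the attributes on which $f(v)$ agrees with $w(v)$. On each downward path, a pursuit that begins at $u$ ends at the first proper descendant $v$ with $y(v)=f(v)$. We call $v$ a *meeting node*.

LEMMA 4.3. *Suppose that a pursuit of $f$ begins at $u$. Within the domain of $f$:*

*(a) it lasts at most $d(y(u),f(u))/z+\ell$ steps on every path;*

*(b) if $y(u)$ is safe at $u$, then every label it assigns is safe at its node.*

*Proof.* If there is no meeting in the first $t$ steps, then each of them corrects $2z$ attributes. By Lemma 4.2(b), the remaining distance is at most $d(y(u),f(u))+\Lambda/4-zt$. This must be positive, and (a) follows since $\ell/4+1\le\ell$.

For (b), let $v$ have parent $v'$, with $y(v')$ safe at $v'$. If the step at $v$ corrects $2z$ attributes on which $f(v)$ and $w(v)$ agree, then
$$d(y(v),w(v))=d(y(v'),w(v))-2z\le zh(v')+z-2z\le zh(v).$$
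Otherwise $y(v)$ agrees with $w(v)$ wherever $f(v)$ does, so it is safe by Lemma 4.2(a). ∎

The last lemma passes from a shadow to $g$, or back. The *checkpoints* of a node $s$ are its descendants whose distance from $s$ is a multiple of $\ell$.

LEMMA 4.4. *Let $h(s)\ge A\ell$. Let one of $f^0,f^1$ be $g$, and let the other be a shadow defined on all descendants of $s$ within distance $Ah(s)$. One can assign labels $\tau(c)$ to checkpoints of $s$, starting from $\tau(s)=f^0(s)$ and continuing along each downward path until the path ends or reaches a final checkpoint $e$ with $\tau(e)=f^1(e)$, so that*

*(a) every node $v$ passed has $d_T(s,v)\le Ah(s)$ and $h(v)\ge h(s)/A$;*

*(b) the labels of consecutive checkpoints are at distance at most $2\Lambda$.*

*Proof.* Put $p(s)=0$. For a checkpoint $c$ whose preceding checkpoint is $c^-$, put
$$p(c)=\min\Big\{1,\ p(c^-)+\frac{\ell}{16h(c)}\Big\}.$$
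The final checkpoint on a path is the first one with $p=1$.

Let $c_0=s,c_1,\dots$ be the checkpoints on a path, and let $\eta_j=h(c_j)/\ell$. Consecutive $\eta_j$ differ by at most 1. We claim that
$$p(c_j)<1\quad\Longrightarrow\quad e^{-32}\eta_0\le\eta_j\le e^{32}\eta_0.$$
By induction, $\eta_{i-1}\ge e^{-32}A\ge20$ for $1\le i\le j$. Thus $\eta_i\ge19$, so $p(c_i)$ is well defined and $|\ln\eta_i-\ln\eta_{i-1}|\le2/\eta_i$. These bounds sum to $32p(c_j)<32$, which proves the claim.

Consequently $p(c_j)<1$ implies $j<16e^{32}\eta_0$. Every node passed is at most $\ell$ levels below such a checkpoint. Its distance from $s$ is thus at most $(16e^{32}\eta_0+1)\ell\le Ah(s)$, and its value of $h$ is at least $(\eta_j-1)\ell\ge h(s)/A$. This is (a).

Choose $\theta_1,\dots,\theta_k$ independently and uniformly from $(0,1)$. Let $\tau_i(c)=f^1_i(c)$ if $\theta_i<p(c)$, and $\tau_i(c)=f^0_i(c)$ otherwise. By (3) and Lemma 4.2(b), each of $f^0,f^1$ changes by at most $\frac54\Lambda$ from $c^-$ to $c$. By safety, (1) and (3), the triangle inequality through $w(c)$ and $a(c)$ gives $d(f^0(c),f^1(c))\le4zh(c)$.

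Moving first from $c^-$ to $c$ with $p$ held fixed, and then increasing $p$, we obtain
$$\mathbf E\,d(\tau(c^-),\tau(c))\le\tfrac54\Lambda+\frac{\ell}{16h(c)}\cdot4zh(c)=\tfrac32\Lambda.$$
This distance is a sum of independent indicators. By (2), it exceeds $2\Lambda$ with probability at most $e^{-\Lambda/18}<1/n$. Some choice of the $\theta_i$ therefore satisfies (b) at every checkpoint. ∎

*Proof of Theorem 4.1.* We construct $y$ in rounds. The first round begins at the root, with $y(r)=\varphi(r)$. Every other round begins at a meeting node where the preceding round ended. So a round always begins at a node $s$ whose label is safe.

1. If $h(s)<H$, the round is a *near round*. We pursue the shadow from $s$. Both $y(s)$ and the shadow's label at $s$ are safe, so they are at distance at most $2zH$. By Lemma 4.3(a), the round lasts at most $3H$ steps.

2. If $h(s)\ge H$, the round is a *far round*. Let $f$ be the shadow just met, so that $y(s)=f(s)$. We assign targets $\tau(c)$ to checkpoints of $s$ in three phases.

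   (a) Pass from $f$ to $g$ by Lemma 4.4.

   (b) Put $\tau(c)=g(c)$, up to and including the first checkpoint $s'$ with $h(s')\le5A\ell$.

   (c) Pass from $g$ to the shadow $f'$ from $s'$ by Lemma 4.4, reaching a final checkpoint $e$.

   On the $\ell$ levels below each checkpoint $c$ that precedes $e$, we step toward $\tau(c)$. From $e$ onward we pursue $f'$.

In a far round, consecutive targets are at distance at most $2\Lambda=2z\ell$, by Lemma 4.4(b) and (3). By induction, $y$ reaches each target by the next checkpoint. In particular $d(y(e),f'(e))\le2\Lambda$, so the closing pursuit lasts at most $3\ell$ steps.

**Feasibility.** We first check that the lemmas apply. Phase (a) keeps $h\ge H/A=10A\ell$. Hence $4A\ell\le h(s')\le5A\ell$. Phase (c) and the closing pursuit end within distance $5A^2\ell+3\ell\le D$ of $s'$, so $f'$ is defined wherever it is used.

A far round ends with $h\le5A\ell+5A^2\ell+3\ell<H$, and $h(r)=0$. Every far round is therefore preceded by a near round. Thus $s$ is within distance $3H$ of the origin of $f$, and $h(s)\le4H$. Phase (a) needs $f$ only within distance $3H+4AH\le D$ of its origin, as required.

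Phases (a) and (b) keep $h\ge4A\ell$, phase (c) keeps $h\ge4\ell$, and the closing pursuit keeps $h\ge\ell$. So a far round contains no terminal. In a near round all labels are safe by Lemma 4.3(b). Hence $y$ is an extension.

**Solution cost.** Every step changes at most $2z$ attributes, so $y$ has cost at most $2z$. It remains to show that its labels are simple. By (3), $\Delta(g(u),g(v))$ is basic whenever $d_T(u,v)\le2D$. This applies to every set $\Delta(\cdot,\cdot)$ below, since the origin of a shadow is within distance $H$ of its nearest terminal.

Consider a node $v$ in a near round from $s$, and let $K$ denote the sets of the shadow from $s$. In the first round, $y(v)$ agrees with $a(s)$ outside $K(v)$. In a later round, let the preceding shadow have origin $s_0$ and sets $K_0$. Each value of $y(v)$ comes from $y(s)$ or from a label of the current shadow on the path from $s$ to $v$. Since $K$ increases downward, $y(v)$ agrees with $a(s)$ outside
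$$K(v)\cup K_0(s)\cup\Delta(a(s),a(s_0)).$$
This is a union of at most $2M+1$ basic sets.

In a far round, the first $\ell$ levels carry the simple label $f(s)$. After that, until the closing pursuit, each label takes its values from two consecutive targets $\tau(c^-),\tau(c)$. In phase (b), it agrees with $g(c)$ outside $\Delta(g(c^-),g(c))$. In phase (a) or (c), let the relevant shadow have origin $s_0$ and sets $K$. The label then agrees with $a(s_0)$ outside
$$K(c)\cup\Delta(a(s_0),g(c^-))\cup\Delta(a(s_0),g(c)).$$
During the closing pursuit, $y(v)$ agrees with $a(s')$ outside $K'(v)\cup\Delta(a(s'),g(e^-))$. Here $K'$ denotes the sets of $f'$, and $e^-$ is the checkpoint preceding $e$. All these labels are simple.

**Running time.** There are at most $n^2(1+2^{S+1})=n^{O(1)}$ basic sets. A simple label is specified by a node, at most $2M+2$ basic sets, and the values of at most $(2M+2)S=O(\log n)$ attributes. So there are $n^{O(\log q)}$ simple labels, and Lemma 2.1 gives the stated bound. ∎

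## 5 A matching lower bound

THEOREM 5.1. *For every $\rho<2$, it is NP-hard to approximate label extension within a factor of $\rho$, even for binary labels on a subdivided star.*

*Proof.* Given binary strings of length $k$ and an integer $1\le t\le k$, it is *NP*-complete to decide whether some binary string is within Hamming distance $t$ of all of them [3]. Make each given string a terminal, and join it to a common center by its own path of $t$ edges. An extension of cost at most 1 exists exactly when the center has a label within distance $t$ of all the terminals. Costs are integers, so a $\rho$-approximation algorithm returns such an extension whenever one exists. ∎

COROLLARY 5.2. *If $P\ne NP$, then for every fixed alphabet of size at least two, the best polynomial-time approximation ratio for Hamming label extension on trees is exactly 2.*

*Proof.* Combine Theorems 4.1 and 5.1. Extra symbols do not help on binary instances, since replacing them all by 0 increases no distance. ∎

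## 6 Extensions to unrestricted alphabets

**Greedy rounding.** When $q$ is unbounded, Theorem 4.1 no longer gives polynomial time. The following algorithm does, and it needs only the LP solution $x$ and one pass down the tree.

For a node $v$ and a label $y$, define $\Phi_v(y)=\sum_i\psi_{v,i}(y)$, where
$$\psi_{v,i}(y)=\max_{\sigma\in\Sigma_i}\big(\mathbf 1[\sigma\ne y_i]-3(1-x_v^{i,\sigma})\big).$$
Label the root with $\varphi(r)$. At every other node $v$, begin with the parent's label $y$. While $\Phi_v(y)>0$, choose an attribute $i$ with $\psi_{v,i}(y)>0$, and change $y_i$ to a value attaining the maximum.

THEOREM 6.1. *For arbitrary alphabets, this polynomial-time algorithm returns an extension of cost at most $\lceil3z^*\rceil\le3\cdot OPT$.*

*Proof.* Suppose that $y_i$ is changed to $\sigma$, and put $\beta=1-x_v^{i,\sigma}$. Before the change, $\psi_{v,i}=1-3\beta>0$, so $\beta<1/3$. After the change, the term for $\sigma$ equals $-3\beta$. Every other value has weight at most $\beta$, so its term is at most $3\beta-2<-3\beta$. Each change therefore lowers $\Phi_v$ by exactly 1.

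At a terminal $v$ we have $\Phi_v(y)=d(y,\varphi(v))$. So the potential is 0 at the root, and the loop ends with the prescribed label at every terminal.

Across an edge $(u,v)$, each $x^{i,\sigma}$ changes by at most $t^i_{uv}$. Hence the label $y$ of the parent $u$ satisfies $\Phi_v(y)\le\Phi_u(y)+3z^*\le3z^*$, and at most $\lceil3z^*\rceil$ changes are made at $v$. ∎

**An asymptotic approximation scheme.** The hard instances of Section 5 exploit the gap between costs 1 and 2. In quasi-polynomial time, rounding up to an integer is essentially the only loss.

THEOREM 6.2. *For every fixed rational $\varepsilon\in(0,1]$, an extension of cost at most $\lceil(1+\varepsilon)OPT\rceil$ can be computed in time $(kq)^{O(\log n)}$, where the implied constant depends on $\varepsilon$.*

*Proof.* Compute $g$ by Lemma 3.1 with $\delta=\varepsilon/7$. Apply Lemma 2.1 to all labels within distance $C\ln n$ of some $g(u)$, for a sufficiently large $C=C(\varepsilon)$. We show that this list suffices.

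As before, we may assume $1\le z<12\delta^{-2}\ln n$. Redefine
$$\ell=\lceil12\delta^{-2}\ln n/z\rceil,\qquad\Lambda=z\ell,\qquad H=3\ell/\delta,$$
and put
$$\hat h(v)=\max\{h(v),H\},\qquad p(v)=\min\{1,\ \delta\ln(\hat h(v)/H)\}.$$
With independent uniform $\theta_i\in(0,1)$, let $\tau_i(v)=g_i(v)$ if $\theta_i<p(v)$, and $\tau_i(v)=w_i(v)$ otherwise.

Suppose that $d_T(u,v)=\ell$ and $\hat h(u)\le\hat h(v)$. Then $0\le p(v)-p(u)\le\delta\ell/\hat h(u)$ and $d(g(u),w(u))\le3z\hat h(u)$. Increasing $p$ at $u$ and then moving to $v$ gives
$$\mathbf E\,d(\tau(u),\tau(v))\le3\delta\Lambda+(1+\delta)\Lambda.$$
By (2) and a union bound, we can fix the $\theta_i$ so that all these distances are at most $(1+\delta)(1+4\delta)\Lambda\le(1+6\delta)\Lambda$.

Build $y$ downward from $y(r)=\varphi(r)$, using steps of size $\lceil(1+\varepsilon)z\rceil$. At each node $v$ on the $\ell$ levels below a checkpoint $c$ of the root, proceed as follows.

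- If $h(c)\le H-\ell$, step toward $w(v)$. Here $\tau=w$, and the distance from $y$ to $w$ falls by at least $\varepsilon z$ per step until it reaches 0, where it stays.
- Otherwise, step toward $\tau(c)$.

By induction, $d(y(c),\tau(c))\le(1+6\delta)\Lambda$ at every checkpoint. Indeed, in the second case $y$ reaches $\tau(c)$ within $\ell$ steps.

Let $v$ be a terminal, and let $c$ be its highest checkpoint ancestor within distance $H-\ell$. All steps from $c$ to $v$ fall under the first case. Either $c=r$, or there are more than $H-2\ell\ge\ell/\delta$ such steps, enough to close a distance of $7\Lambda$. In both cases $y(v)=w(v)$, so $y$ is an extension.

Finally, every label of $y$ is within distance $O(\Lambda)$ of some $\tau(c)$. Either $\tau(c)=g(c)$, or $\hat h(c)\le He^{1/\delta}$ and $d(\tau(c),g(c))\le3zHe^{1/\delta}=O(\log n)$. So all labels of $y$ are on the list. ∎

For unrestricted alphabets, the best polynomial-time ratio lies between 2 and 3 if $P\ne NP$. We leave its exact value open, as well as whether Theorem 6.2 can be achieved in polynomial time.
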